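# Steiner Trees in Quasi-Bipartite Graphs in a Single Pass

Claude

*Autonomous unpublished manuscript*

**Abstract**

The greedy algorithm of Gröpl, Hougardy, Nierhoff and Prömel has performance ratio $73/60$ for the Steiner tree problem in uniformly quasi-bipartite graphs, and its worst case is unweighted. On unweighted instances with $n$ terminals, this ratio can be reached by reading the non-terminals four times while keeping $O(n)$ edges. We determine what can be reached by reading them once, in arbitrary order. Let $\rho=1.3020\ldots$ solve $2/\rho+e^{-1/\rho}=2$. We prove that no one-pass algorithm with $n\,\mathrm{polylog}\,n$ bits of memory has a constant ratio below $\rho$ in unweighted quasi-bipartite graphs, even with randomization and unlimited time. The bound is tight: for every $\varepsilon>0$, a deterministic one-pass algorithm keeps $O(n)$ edges and finds a $\rho+\varepsilon$ approximation among them in exponential time. For uniformly quasi-bipartite graphs with edge lengths, the one-pass threshold is 2.

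**Keywords:** Approximation algorithms, lower bounds, streaming algorithms, Steiner tree problem in graphs.

## 1 Introduction

In the Steiner tree problem we are given a connected graph $G=(V,E)$ with edge lengths and a set $R$ of $n$ *terminals*, and we look for a shortest tree containing $R$. The instance is *quasi-bipartite* if no two non-terminals are adjacent. It is *uniformly quasi-bipartite* if, in addition, the edges at each non-terminal have equal length.

In general graphs, Li, Zeng, Zhang and Zhang [16] recently obtained the performance ratio 1.288, while ratios below $96/95$ are NP-hard to achieve [8]. Gröpl, Hougardy, Nierhoff and Prömel [12] proved that their algorithm `Greedy-MSS` has ratio $73/60$ in uniformly quasi-bipartite graphs, and gave a tight unweighted instance. The ratio $73/60+\varepsilon$ was later extended to all quasi-bipartite graphs by linear programming [5].

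One advantage of the greedy method is that it remembers only a partial solution, however many non-terminals there are. To make this precise, suppose that $R$ is known and that the rest of $G$ arrives as a stream, in arbitrary order. An item of the stream is either an edge between terminals or a non-terminal with all its edges. Vertex names have $O(\log n)$ bits, and a Steiner tree of $G$ has to be output at the end. On unweighted instances, a threshold version of `Greedy-MSS` attains $73/60$ with four passes and $O(n\log n)$ bits (Section 5).

In this article we show that the ratio $73/60$ cannot be kept in a single pass, and we find the exact loss. Define $\rho$ and $a$ by

$$\frac2\rho+e^{-1/\rho}=2,\qquad a:=1-e^{-1/\rho}=\frac2\rho-1. \tag{1}$$

Then $\rho=1.3020\ldots$ and $0.536<a<0.5361$. In unweighted quasi-bipartite graphs, every one-pass algorithm with a constant ratio below $\rho$ needs $n^{1+\Omega(1/\log\log n)}$ bits (Theorem 4.1). No complexity assumption is involved. Conversely, $O(n\log n)$ bits suffice for the ratio $\rho+\varepsilon$ if running time is not restricted (Theorem 3.1). The two proofs can be read independently.

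We know of no earlier bounds stated for this problem. For set cover, the same model was studied by Emek and Rosén [9] and by Chakrabarti and Wirth [6]. The closest work is that of Assadi, Jiang and Xiang [1, 2], who proved that the greedy algorithm is optimal for matching in one pass. By way of edge covers, their theorem gives the lower bound $7/6$ for our problem, and their construction can be adapted to give $5/4$. Our lower bound follows their framework and their use of random walks. To reach $\rho$ we replace their mirrored pairs of walks by a coupling of several walks, and we solve a bin packing problem.

## 2 Algorithm `Sieve`

In Sections 2–4 the graph is quasi-bipartite and all edges have length 1. A Steiner tree with $s$ non-terminals then has length $n-1+s$. We write $s^*$ for the number of non-terminals of an optimal tree.

The algorithm is shown in Figure 1. It has integer parameters $k\geqslant2$ and $B\geqslant k^3$ and collects a subgraph $H$ of $G$. The operation *store*$(v,K)$ adds to $H$ the edges from $v$ to $K$. The choice of edges is guided by the following data.

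*Prices.* Add an artificial vertex $\infty$ to $R$, and call a pair of vertices a *link*. As in [18], we maintain forests $F_1,\dots,F_B$ of links, initially empty. The *level* $\ell(e)$ of a link $e$ is the largest $i$ such that its ends lie in different components of $F_i$, or 0 if there is no such $i$. A link of level $i>0$ is *inserted* by adding it to $F_i$. The *price* of this insertion is $\mu(i/B)$, where

$$\mu(q):=1-e^{-q/\rho}.$$

Exponential prices are familiar from online packing [4]. The components of $F_i$ always refine those of $F_{i+1}$. Hence levels never increase, and one insertion lowers any level by at most one.

*Bundles.* Some terminals will become *hubs*, as defined below. A *bundle* consists of a terminal $g$, its *anchor*, and further distinct non-hubs $u_1,\dots,u_j$, where $1\leqslant j\leqslant k$. Its links are $u_1\infty,\dots,u_j\infty$. If $g$ is not a hub, the bundle may use the *finite link* $u_1g$ in place of $u_1\infty$.

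A bundle is *profitable* if its links can be inserted one after another at a total price of at least 1. To *accept* it means to insert these links and to join every two of its current non-hubs in an auxiliary graph $\Gamma$ on $R$. A bundle is *fresh* if no two of its non-hubs are adjacent in $\Gamma$, except possibly the ends of its finite link.

*Patches.* A *patch* is a nonempty set of at most $k$ terminals that induces a connected subgraph of $\Gamma$. Each patch collects up to $k$ terminals as its *exits*. For a terminal $g$, let $W(g)$ be the union of the ball of radius $k$ around $g$ in $\Gamma$ and all patches with exit $g$.

*Hubs.* Let $D:=k(k+1)B$, $D_1:=(kD+1)^k$ and $D_2:=k^22^{D_1}$. A terminal is a hub once it occurs in $D$ accepted bundles or is an exit of $D_2$ patches.

```
H ← (R, ∅)
When an edge between terminals arrives:
    add it to H unless it closes a cycle of such edges
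When a non-terminal v arrives, repeat while some rule applies:
  1. N(v) contains a fresh and profitable bundle, with terminal set K:
         accept it and store(v, K)
  2. N(v) contains a patch K with fewer than k exits
     and a terminal g ∉ K that is not an exit of K:
         make g an exit of K and store(v, K + g)
  3. N(v) contains a non-hub g and a set K ⊆ W(g) such that
     no non-terminal is adjacent in H to all of K + g:
         store(v, K + g)
  4. N(v) contains u, u' from different components of H:
         store(v, {u, u'})
Output a shortest Steiner tree of H
```

Figure 1: Algorithm `Sieve`.

**Lemma 2.1**
*There are at most $2n/k$ hubs. For fixed $k$ and $B$,* `Sieve` *stores $O(n)$ edges and uses $O(n\log n)$ bits.*

*Proof.* The forests hold at most $Bn$ links, so at most $Bn$ bundles are accepted. They create at most $(k+1)Bn/D=n/k$ hubs. The degrees of $\Gamma$ are at most $kD$, so a ball of radius $k$ has at most $D_1$ vertices and there are at most $2^{D_1}n$ patches. Thus Rule 2 applies at most $k2^{D_1}n$ times and creates at most $n/k$ hubs.

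The set $W(g)$ only grows, and it has at most $D_1+kD_2$ elements while $g$ is not a hub. So Rule 3 applies $O(n)$ times. Rule 4 applies fewer than $n$ times. Each application stores $O(1)$ edges, and the output can be found by exhaustive search within the same space. □

By Rule 4 the final graph $H$ is connected. Suppose that some non-terminals of $H$, together with the edges between terminals, leave $c$ components. Then at most $c-1$ further non-terminals of $H$ complete them to a Steiner tree.

## 3 Performance Analysis

**Theorem 3.1**
*For every $\varepsilon>0$ there is a deterministic one-pass algorithm with $O(n\log n)$ bits of memory that computes, in exponential time, a $\rho+\varepsilon$ approximation for the Steiner tree problem in unweighted quasi-bipartite graphs.*

We will view the accepted bundles as part of a fractional solution and round it. The tool is Kahn's form of the Frankl–Rödl–Pippenger theorem [13, 14]:

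> For all $L$ and $\varepsilon>0$ there is $\eta>0$ with the following property. Suppose that a hypergraph with edges of size at most $L$ has a fractional edge cover of total weight $t$, and that the edges containing any two given vertices have total weight at most $\eta$. Then its vertices can be covered by at most $(1+\varepsilon)t$ edges.

We need to apply this to a random set of vertices.

**Lemma 3.2**
*For all $L$ and $\varepsilon>0$ there is $\eta>0$ such that the following holds for all $n$. Consider a hypergraph with at most $Ln$ vertices, whose nonempty edges $S$ have size at most $L$ and weights $y_S\geqslant0$. Suppose that*
$$y(e):=\sum_{S\ni e}y_S\leqslant1\quad\text{and}\quad y(e,f):=\sum_{S\ni e,f}y_S\leqslant\eta\qquad(e\ne f).$$
*Let the vertex set $I$ be a function of at most $Ln$ independent random variables, such that changing one variable changes $I$ in at most $L$ elements. Let $p_e:=\Pr(e\in I)$ satisfy $\sum_e|p_e-y(e)|\leqslant\eta n$. Then $I$ has a cover by singletons and edges contained in $I$ whose expected size is at most $\sum_Sy_S+\varepsilon n$.*

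*Proof.* Let $\omega$ be the vector of variables and $\omega'$ an independent copy. Obtain $\omega^{(j)}$ from $\omega$ by taking coordinate $j$ from $\omega'$, and $\omega^{[j]}$ by taking the first $j$ coordinates from $\omega'$. Telescoping and exchanging $\omega_j$ with $\omega'_j$ gives the identity (cf. [7])
$$\mathrm{Cov}(X,Y)=\tfrac12\sum_j\mathbb E\big[(X(\omega)-X(\omega^{(j)}))(Y(\omega^{[j-1]})-Y(\omega^{[j]}))\big].$$
Put
$$\gamma(e,f):=\sum_j\Pr\big(e\in I(\omega)\triangle I(\omega^{(j)}),\ f\in I(\omega^{[j-1]})\triangle I(\omega^{[j]})\big).$$
Then $\sum_{e,f}\gamma(e,f)\leqslant L^3n$. Write $1_S$ for the indicator of $S\subseteq I$, and $p_S:=\prod_{e\in S}p_e$. The identity gives the first of the following bounds, and the second follows by induction on $\#S$:
$$|\mathrm{Cov}(1_S,1_{S'})|\leqslant\sum_{e\in S,\,f\in S'}\gamma(e,f),\qquad|\mathbb E1_S-p_S|\leqslant\sum_{e,f\in S,\ e\ne f}\gamma(e,f). \tag{2}$$

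Fix a small $\tau>0$. Below, $o(\cdot)$ refers to $\eta\to0$ with $L$ and $\tau$ fixed, uniformly in $n$. Delete all edges containing a vertex with $p_e<\tau$. Their weight is at most $(\tau L+\eta)n$, so the remaining vertex weights $y'(e)$ satisfy $\sum_e|p_e-y'(e)|\leqslant\tau L^2n+o(n)$.

Give each remaining edge the weight $t_S:=y_S1_S/p_S$. A vertex $e\in I$ is then covered with weight $Z_e/p_e$, where $Z_e:=\sum_{S\ni e}y_S1_{S-e}/p_{S-e}$. The second bound in (2) and $y(e,f)\leqslant\eta$ imply
$$\sum_S\mathbb Et_S\leqslant\sum_Sy_S+o(n),\qquad\sum_e|\mathbb EZ_e-y'(e)|=o(n).$$
The first bound implies
$$\sum_e\mathrm{Var}\,Z_e\leqslant\tau^{-2L}\sum_{f,f'}\gamma(f,f')\sum_{e\ne f,f'}y(e,f)y(e,f')\leqslant\tau^{-2L}\eta L^4n.$$
By the Cauchy–Schwarz inequality, $\sum_e\mathbb E|Z_e-y'(e)|=o(n)$.

Complete $t$ to a fractional cover of $I$ by singletons. The singleton $e$ needs expected weight at most $|p_e-y'(e)|+\mathbb E|Z_e-y'(e)|/\tau$. So the expected total is at most $\sum_Sy_S+\tau L^2n+o(n)$, and all pair weights are at most $\eta\tau^{-L}$. Since $\sum_Sy_S\leqslant Ln$, Kahn's theorem proves the lemma if first $\tau$ and then $\eta$ are chosen small enough. □

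*Proof of Theorem 3.1.* We show that `Sieve` has ratio $\rho+O(1/k)$ for $n\geqslant k$, provided that $B$ is large enough in terms of $k$. For $n<k$ one simply stores one non-terminal for each neighborhood. Constants in $O(\cdot)$ are absolute in this proof.

**Step 1: A reference tree.** Root an optimal tree at a terminal $r$. Split the children of each non-terminal into *batches* of size at most $k$, using at most $s^*+n/k$ batches in total. We assign one link to every terminal.

Consider a batch of a non-terminal $v$ with parent $g$, at the moment when the algorithm has finished with $v$. The non-hubs of the batch induce a subgraph of $\Gamma$, whose components are patches.

- If $g$ is not a hub, unite the components that are adjacent to $g$ in $\Gamma$ or have exit $g$. If there are any, they form the *inner cluster* of the batch. Each of its terminals $u$ gets the link $ug$.
- Every other component is an *outer cluster*. Each of its terminals $u$ gets the link $u\infty$.
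- Each hub $u$ of the batch gets the link $u\infty$.

The root gets the link $r\infty$, and a terminal whose parent is a terminal gets the link to its parent. These $n$ links form a spanning tree $T$ of $R+\infty$. We identify a cluster with its set of links, and we treat links of $T$ as distinct from parallel links of the forests.

As Rules 2 and 3 no longer apply to $v$, we have:

(a) For an inner cluster $K$, some non-terminal is adjacent in $H$ to all of $K+g$.

(b) An outer cluster has $k$ exits, or it has an exit that is a hub.

Choose a link of highest level from each cluster of the batch, and omit those of level less than $k$. The remaining links, if any, form a fresh bundle with anchor $g$ and can be inserted. As Rule 1 no longer applies, their total price is less than 1. Since $\mu$ is 1-Lipschitz and $\mu(0)=0$,
$$\sum_{K\text{ in the batch}}\ \max_{e\in K}\mu(\ell(e)/B)\leqslant1+k^2/B\leqslant1+1/k. \tag{3}$$
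This remains true for the final levels. From now on, forests, levels and hubs are the final ones, and bundles are accepted bundles.

**Step 2: The fractional cost.** The components of the forests are nested. So we can choose $T_B\subseteq\dots\subseteq T_1\subseteq T$, in this order, such that each $F_i\cup T_i$ is a spanning tree of $R+\infty$. For $e\in T$ let $q_e:=\#\{i\mid e\in T_i\}/B$. Then $q_e\leqslant\ell(e)/B$ and $\#F_i=\#\{e\in T\mid Bq_e<i\}$. For a cluster $K$ let $q_K:=\max_{e\in K}q_e$.

Put $\Phi(q):=\int_0^q\mu=q-\rho\mu(q)$. By (1), $\Phi(1)=\rho-1$. Every bundle has price at least 1, so the number $b$ of bundles satisfies
$$\frac bB\leqslant\frac1B\sum_{i=1}^B\mu(i/B)\,\#F_i\leqslant\sum_{e\in T}\Big(\Phi(1)-\Phi(q_e)+\frac1B\Big).$$
Moreover, $q_K=\rho\mu(q_K)+\Phi(q_K)\leqslant\rho\mu(q_K)+\sum_{e\in K}\Phi(q_e)$. Adding these inequalities and using (3) and $s^*\leqslant n$, we get
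$$\frac bB+\sum_Kq_K\leqslant(\rho-1)n+\rho s^*+O(n/k). \tag{4}$$
It remains to find a Steiner tree in $H$ whose number of non-terminals exceeds the left side by $O(n/k)$.

**Step 3: A hypergraph of bundles.** The *load* of a pair of terminals is the fraction of the forests that contain it. The loads sum to at most $n$. In Step 5 we will fix numbers $1=\theta_0>\theta_1>\dots>\theta_{k^2}>0$ depending only on $k$, and we take $B\geqslant1/\theta_{k^2}$. For some $j$, the loads in $(\theta_{j+1},\theta_j]$ sum to at most $n/k^2$. Call a pair *light*, *medium* or *heavy* according as its load is below, in or above this interval.

Root each tree $F_i\cup T_i$ at $\infty$. Replace each light or medium link of $F_i$ by the link from its child end to $\infty$, and regard its parent end as the anchor of its bundle. Each $F_i\cup T_i$ is still a spanning tree. Break every bundle that had a medium link into its single links, which we call *dummies*. There are at most $Bn/k$ dummies.

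Call the links $u\infty$ and the heavy pairs *slots*. There are at most $n+n/\theta_j$ slots. Let $x(e)$ be the fraction of the modified forests that contain the slot $e$.

Next, give each terminal $k(k+1)$ new elements, its *ports*. Suppose a bundle now has no finite link and its anchor was not a hub at acceptance. Then we assign to it a port of its anchor. A terminal is such an anchor at most $D$ times, so we can use each port at most $B$ times. For a port $e$, let $x(e)$ be its number of uses divided by $B$.

A bundle is now a set of links to $\infty$, its *tails*, together with at most one *base*, which is a heavy pair or a port. If it has no base, its anchor is a hub.

Any two elements occur together in at most $1+\theta_{j+1}B$ bundles. Indeed, by freshness, two tails occur together at most once, and so do a tail and a heavy pair. A tail $u\infty$ and a port of $g$ occur together at most once, apart from bundles that had the light link $ug$.

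**Step 4: A random spanning tree.** Draw an independent uniform number in $[0,1]$ for each cluster, shared by its links, and for each other link of $T$. Let $A$ be the set of links $e\in T$ whose number is at most $q_e$. A cluster $K$ meets $A$ with probability $q_K$. Since $A\supseteq T_B$, it can be completed to a spanning tree by slots.

Given a real vector $w$ on the slots, draw independent uniform $\xi_e\in[0,1]$. Let $I$ be the completion of minimum weight under $w+\xi$, with ties broken by a fixed order of the slots. We claim that $w$ can be chosen to make $\sum_e|\Pr(e\in I)-x(e)|$ arbitrarily small.

For a set $Z$ of slots and $A'\subseteq T$, let $c(Z,A')$ be the number of components of $Z\cup A'$ minus one. Starting from $Z$, add the links of $T$ in order of decreasing $q_e$. Let $T'$ be the set of those that merge two components. Then $c(Z,A')\leqslant c(Z,\emptyset)-\#(A'\cap T')$, with equality for each $A'=T_i$. Hence
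$$\mathbb E\,c(Z,A)\leqslant\frac1B\sum_ic(Z,T_i)\leqslant\frac1B\sum_i\#(F_i\setminus Z)=\sum_{\text{slots }e\notin Z}x(e).$$
For $w\geqslant0$, the minimum $w$-weight of a completion is $\int_0^\infty c(\{e\mid w_e\leqslant z\},A)\,dz$. Its expectation is therefore at most $\langle w,x\rangle$. Adding a constant to $w$ extends this to all $w$, because $\mathbb E\#I=n-\sum_{e\in T}q_e$ equals the sum of $x$ over the slots.

Thus $\Psi(w):=\mathbb E\sum_{e\in I}(w_e+\xi_e)-\langle w,x\rangle$ satisfies $\Psi\leqslant n$ and $\Psi(0)\geqslant0$. The minimum completion is almost surely unique, so $\partial\Psi/\partial w_e=\Pr(e\in I)-x(e)$. At a maximum of $\Psi(w)-\delta\|w\|^2$ we have $\|\nabla\Psi\|^2=4\delta^2\|w\|^2\leqslant4\delta n$. Letting $\delta\to0$ proves the claim.

**Step 5: Rounding.** Deleting $\infty$ splits the tree $A\cup I$ into *pieces*, each of which had exactly one link to $\infty$. A piece is *small* if it has fewer than $k$ terminals. We use labels to keep the bundles from joining small pieces in short cycles.

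Open each port $e$ independently with probability $x(e)$. Let every terminal, slot and port draw an independent uniform value in $\mathbb Z_k$. The *label* of a small piece is the value of its first terminal in a fixed order of $R$. Each slot of $I$ and each open port belongs to a piece. It takes the label of that piece if the piece is small, and its own value otherwise. Let $I^*$ be the resulting set of pairs (element, label). Given $A$, $I$ and the open ports, each label is uniformly distributed.

For every bundle or dummy and every $\lambda\in\mathbb Z_k$, form a hyperedge of weight $1/(kB)$. It consists of the tails with label $\lambda$ and the base, if any, with label $\lambda+1$. The vertex $(e,\lambda)$ has weight $x(e)/k$, which by Step 4 is arbitrarily close to $\Pr((e,\lambda)\in I^*)$. By Step 3, pair weights are at most $2\theta_{j+1}$, and the total weight is at most $b/B+n/k$.

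Changing one $\xi_e$ changes $I$ by at most one exchange. Adding a link to $A$ removes exactly one slot from $I$. So one random variable affects at most $2k$ links of $A\cup I$, and hence at most $O(k)$ small pieces. It therefore affects a number of elements of $I^*$ that is bounded in terms of $k$.

Consequently Lemma 3.2 applies with an $L$ that depends only on $k$ and $\theta_j$, and not on $B$. Let $\eta$ be its constant for $\varepsilon=1/k$, and define the thresholds recursively by $\theta_{j+1}:=\min(\eta,\theta_j)/2$. We obtain a cover $\mathcal C$ of $I^*$ by singletons and hyperedges inside $I^*$ with
$$\mathbb E\,\#\mathcal C\leqslant b/B+2n/k. \tag{5}$$

**Step 6: The Steiner tree.** Call a cluster *active* if it meets $A$. Take the edges of $H$ between terminals. Select the stored non-terminal of every bundle in $\mathcal C$, and a non-terminal as in (a) for every active inner cluster. Regard every active outer cluster as connected; its non-terminal is selected below.

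For a singleton of $\mathcal C$ on a heavy pair, add this pair as a temporary edge. For a singleton or dummy of $\mathcal C$ on a link $u\infty$, *mark* $u$. Also mark $r$ and all hubs. Now every piece lies within one connected component. Call a component *bad* if it has fewer than $k$ terminals and none of them is marked.

Every bad component contains an active outer cluster. Suppose not, and take a piece of the component. It is small, with label $\lambda$, say. Its link to $\infty$ is not in $A$, since such links belong to $r$, to hubs or to active outer clusters. So this link is in $I$, and it is covered by a bundle. The anchor of the bundle lies in the same component and is not a hub. Hence the bundle has a base, which lies in a piece of the component with label $\lambda+1$. So all $k$ labels occur, and the component has at least $k$ terminals, a contradiction.

As long as there is a bad component, take in it an active outer cluster $K$ for which no non-terminal has been selected yet. By (b), $K$ has an exit outside the component. Select the non-terminal stored for $K$ and this exit. If the merged component is bad, then the component of the exit was bad, so it again contains such a cluster. The process therefore ends without bad components. For the remaining active outer clusters use arbitrary exits.

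At most $n/k$ components are now unmarked. Remove the temporary edges and complete the solution as at the end of Section 2. Each member of $\mathcal C$ accounts for at most one selected non-terminal, temporary edge or mark. By Lemma 2.1, the total number of non-terminals is at most
$$\#\mathcal C+\#\{\text{active clusters}\}+3n/k.$$
By (4) and (5), some outcome gives a Steiner tree in $H$ of length at most $\rho(n+s^*)+O(n/k)$. For $n\geqslant k$ this is at most $(\rho+O(1/k))(n-1+s^*)$. □

## 4 Tightness

**Theorem 4.1**
*For every $\delta>0$ there is $c>0$ with the following property. For infinitely many $n$ there is a random unweighted quasi-bipartite instance with $n$ terminals on which every randomized one-pass algorithm with at most $n^{1+c/\log\log n}$ bits outputs a $\rho-\delta$ approximation with probability $o(1)$.*

Our instances have about $an$ terminals that the algorithm must connect one at a time. The optimum connects them in twos and threes. The following lemma supplies the proportions. Let $\nu$ be the measure on $[0,a]$ with density $f(s):=(1-a)/(1-s)^2$. Its mass is $a$, and its first moment is
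$$\sigma:=a+(1-a)\ln(1-a).$$
By (1),
$$\sigma=a-\frac{1-a^2}2\qquad\text{and}\qquad\frac{1+a}{1+\sigma}=\rho. \tag{6}$$

**Lemma 4.2**
*There is a measure of mass $\sigma$ on pairs and triples of numbers with sum 1 whose coordinate marginals add up to $\nu$.*

*Proof.* We use a theorem of Wang and Wang [19]: if a probability distribution has an increasing density on $[0,a]$ and mean at most $2a/3$, then three variables with this distribution can be coupled to have a constant sum.

Let $\beta:=3\sigma-a$. By (6), $0<\beta<0.0034$. Let $\varphi$ be the symmetric tent function with support $[1-a,a]$ and integral $2\beta$. Its slope is $2\beta/(a-\frac12)^2<5.3$ in absolute value, whereas $f'\geqslant2(1-a)/a^3>6$ on this interval. So $f-\varphi$ is positive and increasing on $[0,a]$.

The density $f-\varphi$ has mass $3(a-2\sigma)$ and first moment $a-2\sigma$. Its mean is thus $1/3\leqslant2a/3$, and the theorem splits it into triples with sum 1. The density $\varphi$ splits into pairs $(s,1-s)$. The total mass of the tuples is $a-2\sigma+\beta=\sigma$. □

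Next we build a finite pattern, which is a hypergraph analogue of the blueprints of [1, 2]. As in [2], delayed random walks are grouped at the time of their extremum. To couple the walks we use Moran's model from population genetics [17].

**Lemma 4.3**
*For every $\varepsilon>0$ there are integers $C,P$, a finite set $\mathcal K$, a set of* full *cells among the* cells *$(\kappa,z)\in\mathcal K\times\mathbb Z_C^P$, and disjoint* groups *of two or three full cells, each group with a* time *$t\in\{0,\dots,P\}$, such that:*

*(i) At least a fraction $a-\varepsilon$ of the cells are full.*

*(ii) The number of groups plus the number of ungrouped full cells is at most $\sigma+\varepsilon$ times the number of cells.*

*(iii) If $(\kappa,z)$ and $(\kappa',z')$ are different members of a group with time $t$, then there is no $y\in\mathbb Z_C^{P-t}$ for which both $(\kappa,z_1\dots z_t\,y)$ and $(\kappa',z'_1\dots z'_t\,y)$ are full.*

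*Proof.* Let $N$ be large and $[N]:=\{1,\dots,N\}$. A *move* $(i,j)\in[N]^2$ acts on a set $Z\subseteq[N]$ by putting $j$ into $Z$ if $i\in Z$, and removing $j$ otherwise. The same move takes disjoint sets to disjoint sets. We identify the $C:=N^2$ moves with $\mathbb Z_C$.

Under uniformly random moves, $\#Z$ is a martingale with steps in $\{-1,0,1\}$, which is eventually absorbed at 0 or $N$. Start it at $\lfloor aN\rfloor$. Let $\nu_N(i)$ be the probability that it ends at $N$ and has minimum $i$. For $i\leqslant\lfloor aN\rfloor$, optional stopping gives
$$\sum_{j\leqslant i}\nu_N(j)=\frac{N-\lfloor aN\rfloor}{N-i}\cdot\frac iN.$$
Hence $\nu_N(i)=f(i/N)/N+O(N^{-2})$ for $1\leqslant i\leqslant\lfloor aN\rfloor$. So $\nu_N$ has $\ell_1$-distance $O(1/N)$ from the image of $\nu$ under $s\mapsto\lfloor sN\rfloor$. For large $h$ the same is true of $\nu_{N,h}$, which counts only walks absorbed within $h$ moves.

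Apply this rounding to the tuples of Lemma 4.2, and discard tuples of total mass $O(1/N)$. We obtain rational weights on tuples of integers with sum at most $N$, of total weight at most $\sigma$. Each integer $i$ is used with weight at most $\nu_{N,h}(i)$, and the total use is at least $a-\varepsilon/2$.

Let $P\gg h$. The set $\mathcal K$ consists of equally many copies of each pair $(Z,t_0)$ with $\#Z=\lfloor aN\rfloor$ and $0\leqslant t_0\leqslant P-h$. For a cell, put $Z_{t_0}:=Z$, and for $t>t_0$ obtain $Z_t$ from $Z_{t-1}$ by the move $z_t$. The cell is full if $Z_P=[N]$. By the martingale property, at most a fraction $a$ of the cells are full.

If $Z_{t_0+h}=[N]$, the *type* of the cell is $(t,Z_t)$, where $t$ is the first time at which $\#Z_t$ is minimal. Let $h\leqslant t\leqslant P-h$ and $\#Y=i$. By symmetry, the fraction of cells of type $(t,Y)$ is
$$\frac{\nu_{N,h}(i)}{(P-h+1)\binom Ni}.$$

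For each such $t$, divide the weight of every tuple by $P-h+1$, and spread it evenly over the tuples of pairwise disjoint sets of the given sizes. This prescribes, as a fraction of the number of cells, how many groups with time $t$ to form from each tuple of types. No type is overused. For a suitable number of copies in $\mathcal K$, all these numbers of groups are integers, and the groups can be chosen disjoint. For large $P$ they cover at least a fraction $a-\varepsilon$ of the cells. This proves (i) and (ii).

Members of a group have disjoint sets at time $t$. Common moves keep these sets disjoint, so at most one of them becomes $[N]$. This proves (iii). □

*Proof of Theorem 4.1.* Fix a small $\varepsilon>0$ and apply Lemma 4.3. We hide the cells by means of nearly orthogonal directions, a technique from [10, 11, 1].

Let $d:=\lceil4CP/\varepsilon\rceil$, and let $m$ be a large multiple of $d$. There is a family $\mathcal J$ of $2^{\Omega(m)}$ subsets of $[dm]$, each of size $m$, with pairwise intersections of size at most $2m/d$. To see this, choose one random element from each of $m$ blocks of size $d$ and apply Chernoff's bound.

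Let $X:=\mathbb Z_{Cm}^{dm}$. For $x\in X$ and $J\in\mathcal J$ write
$$\sum_{i\in J}x_i\equiv\chi_J(x)\,m+u\pmod{Cm},\qquad\chi_J(x)\in\mathbb Z_C,\quad0\leqslant u<m.$$
Call $x$ *safe* for $J$ if $2Cm/d\leqslant u<m-2Cm/d$. Adding $j\mathbf 1_J$ to $x$ adds $j$ to $\chi_J(x)$. If $x$ is safe for $J$, $J'\ne J$ and $|j|<C$, then adding $j\mathbf 1_{J'}$ does not change $\chi_J(x)$.

**The instance.** The terminals are a root $r$ and the pairs $(\kappa,x)\in\mathcal K\times X^P$. Choose $J_1,\dots,J_P\in\mathcal J$ independently and uniformly. The terminal $(\kappa,x)$ belongs to the cell $(\kappa,\chi_{J_1}(x_1)\dots\chi_{J_P}(x_P))$. All cells contain equally many terminals. A terminal is *hard* if its cell is full and each $x_p$ is safe for $J_p$. By (i) and the choice of $d$, at least $(a-2\varepsilon)(n-1)$ terminals are hard.

A *candidate* is named by a group with time $t$, directions $J'_{t+1},\dots,J'_P\in\mathcal J$, and a point $x\in X^P$. Put $J'_p:=J_p$ for $p\leqslant t$. The candidate is a non-terminal adjacent to $r$ and, for each member $(\kappa,z)$ of the group, to the terminal
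$$\big(\kappa,\ (x_p+z_p\mathbf 1_{J'_p})_{p=1}^P\big),$$
where $z_p$ is read in $\{0,\dots,C-1\}$. Each name has an independent coin that succeeds with probability $1-\varepsilon$. The candidate is *present* if its coin succeeds and $\chi_{J'_p}(x_p)=0$ for all $p$.

The stream has three parts.

1. For each terminal $u\ne r$, a non-terminal adjacent to $u$ and $r$ arrives.
2. In phases $t=0,\dots,P$, the present candidates with time $t$ arrive. Phase $t$ does not depend on $J_{t+1},\dots,J_P$.
3. One non-terminal arrives that is adjacent to all terminals that are not hard, including $r$.

**The optimum.** Consider the candidates of a group with $J'_p=J_p$ and $\chi_{J_p}(x_p)=0$ for all $p$. Apart from $r$, their neighborhoods partition the terminals in the cells of the group. Use those that are present, and use the last non-terminal. Connect the remaining terminals one by one. By (ii) and the law of large numbers, with probability $1-o(1)$ the optimal length is at most
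$$(1+\sigma+3\varepsilon)n. \tag{7}$$

**The output.** Call a candidate with time $t$ *special* if $J'_p=J_p$ for some $p>t$. Suppose that a present candidate is not special and has two hard neighbors. Their cells agree with two members of the group in the coordinates $p\leqslant t$. By safety, they agree with each other in the coordinates $p>t$. This contradicts (iii).

So every non-terminal has at most one hard neighbor, except for special candidates, which have at most three. For large $n$, a Steiner tree with at most $\varepsilon n$ special candidates thus has length at least
$$n-1+(a-2\varepsilon)(n-1)-2\varepsilon n\geqslant(1+a-5\varepsilon)n. \tag{8}$$

Suppose that the algorithm has $S$ bits. Fix $t<p$, and let $n_0:=\varepsilon n/P^2$. Let $\mathcal E$ be the event that the output is a subgraph of $G$ containing at least $n_0$ candidates with time $t$ and $J'_p=J_p$. There are at most $P^2$ such events. If none of them occurs, then (8) applies to every valid output.

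Condition on all random choices, including those of the algorithm, except $J_p$ and the coins of phase $t$. Split these coins into independent vectors $Y_J$, $J\in\mathcal J$, according to the value of $J'_p$. The memory state $M$ after phase $t$ is a function of the coins alone, and the output is a function of $M$ and $J_p$. By independence, the mutual informations satisfy $\sum_J\mathrm I(Y_J;M)\leqslant S$.

Let $J_p=J$. If $Y_J$ were independent of $M$, the output would name at least $n_0$ such candidates, all with successful coins, with probability at most $(1-\varepsilon)^{n_0}\leqslant2^{-\varepsilon n_0}$. The data processing inequality for relative entropy therefore gives
$$\mathrm I(Y_J;M)\geqslant\varepsilon n_0\Pr(\mathcal E\mid J_p=J)-1.$$
Averaging over $J$, we obtain
$$\Pr(\mathcal E)\leqslant\frac{S/\#\mathcal J+1}{\varepsilon n_0}.$$

We have $\log n=\Theta(m\log m)$. So names have $O(\log n)$ bits, and $\#\mathcal J\geqslant n^{2c/\log\log n}$ for some $c>0$. For $S\leqslant n^{1+c/\log\log n}$ it follows that $\Pr(\mathcal E)=o(1)$. By (6), the quotient of (8) and (7) exceeds $\rho-\delta$ if $\varepsilon$ is small enough. □

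## 5 More Passes and Edge Lengths

For comparison we record what the greedy method gives in this model. The argument combines the analyses in [3, 12] with the threshold passes used for set cover in [6].

**Theorem 5.1**
*In unweighted quasi-bipartite graphs, polynomial time and $O(n\log n)$ bits suffice for the ratio $4/3$ in one pass and for the ratio $73/60$ in four passes.*

*Proof.* A pass with threshold $j$ selects each non-terminal that reduces the number of components by at least $j$, with one edge to each component. In the first pass we also select edges between terminals that merge components. In addition we keep a separate connected subgraph, as in Rule 4, to complete the solution at the end.

Let $r_j+1$ be the number of components after the pass with threshold $j$. Each non-terminal of the optimum now reduces this number by at most $j-1$, so $r_j\leqslant(j-1)s^*$.

With the single threshold 3 we use at most $(n-1-r_3)/3+r_3\leqslant(n-1)/3+4s^*/3$ non-terminals. With the thresholds $5,4,3,2$ we use at most
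$$\frac{n-1}5+\frac{r_5}{20}+\frac{r_4}{12}+\frac{r_3}6+\frac{r_2}2\leqslant\frac{13}{60}(n-1)+\frac{73}{60}s^*,$$
because $r_5\leqslant\frac13(n-1)+\frac23\cdot4s^*$. Adding $n-1$ gives both ratios. □

With edge lengths, the ratio 2 is attained in one pass with $O(n)$ stored edges. One maintains a minimum spanning tree on $R$ whose connections are single edges and paths through one non-terminal. This cannot be improved.

**Theorem 5.2**
*For every $\delta>0$, a one-pass algorithm that computes a $2-\delta$ approximation in uniformly quasi-bipartite graphs with probability at least $2/3$ needs $\Omega(n^2)$ bits.*

*Proof.* Fix $k$ with $2k/(k+2)>2-\delta$, and let $m>k$ be prime. The terminals are a root and the points of $[k]\times\mathbb Z_m$. Any two of the $m^2$ lines $\{(i,\alpha+\beta i)\mid i\in[k]\}$ share at most one point.

For every single point, and for every line in an arbitrary family $\mathcal L$, a non-terminal arrives with unit edges to that point or line and to the root. Then a line $\Lambda$ is chosen. A last non-terminal arrives with edges of length $1/n$ to all terminals outside $\Lambda$.

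If $\Lambda\in\mathcal L$, the optimum is at most $k+2$. A tree that avoids the non-terminal of $\Lambda$ needs a separate non-terminal with at least two unit edges for each point of $\Lambda$, so its length is at least $2k$. Hence a $2-\delta$ approximation contains the non-terminal of $\Lambda$ if and only if $\Lambda\in\mathcal L$. This solves the index problem on $m^2$ bits, whose randomized one-way communication complexity is $\Omega(m^2)$ [15]. □

## 6 Concluding Remarks

On unweighted instances and with nearly linear memory, the ratio $73/60$ needs at least two passes and at most four. We do not know the exact number.

The instances of Theorem 4.1 are set cover instances with a common root, like the worst case of `Greedy-MSS`. Theorem 3.1 shows that, for unweighted quasi-bipartite graphs in one pass, the general connectivity constraint causes no further loss.

The last line of `Sieve` takes exponential time. The best one-pass ratio in polynomial time and nearly linear memory therefore remains open between $\rho$ and $4/3$. Also, Theorem 4.1 concerns finding a tree. It would be interesting to know whether estimating the optimal length is easier.

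## References

[1] S. Assadi, M. Jiang, M. Xiang, *Semi-streaming matching in a single pass I: A new framework for lower bounds via blueprints*, STOC 2026; arXiv:2607.14644.

[2] S. Assadi, M. Jiang, M. Xiang, *Semi-streaming matching in a single pass II: Greedy is optimal*, arXiv:2607.14656, 2026.

[3] M. Bern, P. Plassmann, *The Steiner problem with edge lengths 1 and 2*, Inform. Process. Lett. 32 (1989), 171–176.

[4] N. Buchbinder, J. Naor, *Online primal-dual algorithms for covering and packing*, Math. Oper. Res. 34 (2009), 270–286.

[5] J. Byrka, F. Grandoni, T. Rothvoß, L. Sanità, *Steiner tree approximation via iterative randomized rounding*, J. ACM 60 (2013), Article 6.

[6] A. Chakrabarti, A. Wirth, *Incidence geometries and the pass complexity of semi-streaming set cover*, SODA 2016, 1365–1373.

[7] S. Chatterjee, *A new method of normal approximation*, Ann. Probab. 36 (2008), 1584–1610.

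[8] M. Chlebík, J. Chlebíková, *The Steiner tree problem on graphs: Inapproximability results*, Theoret. Comput. Sci. 406 (2008), 207–214.

[9] Y. Emek, A. Rosén, *Semi-streaming set cover*, ACM Trans. Algorithms 13 (2016), Article 6.

[10] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky, *Monotonicity testing over general poset domains*, STOC 2002, 474–483.

[11] A. Goel, M. Kapralov, S. Khanna, *On the communication and streaming complexity of maximum bipartite matching*, SODA 2012, 468–485.

[12] C. Gröpl, S. Hougardy, T. Nierhoff, H.J. Prömel, *Steiner trees in uniformly quasi-bipartite graphs*, Inform. Process. Lett. 83 (2002), 195–200.

[13] J. Kahn, *A linear programming perspective on the Frankl–Rödl–Pippenger theorem*, Random Structures Algorithms 8 (1996), 149–157.

[14] J. Kahn, P.M. Kayll, *Fractional v. integral covers in hypergraphs of bounded edge size*, J. Combin. Theory Ser. A 78 (1997), 199–235.

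[15] I. Kremer, N. Nisan, D. Ron, *On randomized one-round communication complexity*, Comput. Complexity 8 (1999), 21–49.

[16] A. Li, J. Zeng, I. Zhang, S. Zhang, *An improved Steiner tree approximation algorithm*, arXiv:2612.27841, 2026.

[17] P.A.P. Moran, *Random processes in genetics*, Proc. Cambridge Philos. Soc. 54 (1958), 60–71.

[18] H. Nagamochi, T. Ibaraki, *A linear-time algorithm for finding a sparse k-connected spanning subgraph of a k-connected graph*, Algorithmica 7 (1992), 583–596.

[19] B. Wang, R. Wang, *The complete mixability and convex minimization problems with monotone marginal densities*, J. Multivariate Anal. 102 (2011), 1344–1360.
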